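# The Shortest Confidence Intervals for Sparse Signals when the Noise Scales with the Mean of the Design Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

In pooled testing and optical imaging, the non-zero mean of the design matrix often determines the noise level, for example through dilution. We consider Gaussian noise whose standard deviation is a known multiple $\nu$ of this mean, and we optimize confidence intervals over all non-adaptive $n\times p$ matrices with $n\le p$. Let $H=\log(ep/s)$ and $L=\log(n/(sH))$, and allow the matrix to be drawn at random. As $L\to\infty$, the shortest common length of intervals that miss $o(s)$ coordinates in expectation, for every $s$-sparse signal, is asymptotic to

$$\frac{\nu}{n}\sqrt{2L}\,\Big(\lfloor H/L\rfloor+\sqrt{H/L-\lfloor H/L\rfloor}\Big).$$

A sparse non-negative matrix attains this length, and signed matrices cannot improve it. Bernoulli matrices of fixed density are limited to order $\nu n^{-1/2}$.

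We also treat a single fixed matrix used for all signals. If $p=n^{1+o(1)}$ and $s\le n^{1/2-\gamma}$ for a fixed $\gamma>0$, we construct a binary matrix and a debiased estimator that is asymptotically Gaussian, uniformly in the signal, with standard error $\nu n^{-1+o(1)}$. For $p\ge 2n$ and large $s$, every fixed matrix has a coordinate whose worst-case interval length is at least of order $(\nu/n)\log s$.

## 1 INTRODUCTION

Consider measurements $z=Bx^*+\eta$ of a signal $x^*\in\mathbb R^p$ with at most $s$ non-zero elements. Here $B$ is an $n\times p$ design matrix with $n\le p$ and columns $b_{\cdot j}$, and $\eta\sim\mathcal N(0,\sigma^2I_n)$. The aim is to give a short confidence interval for each element of $x^*$.

**The debiased LASSO:** Zhang and Zhang [2014], van de Geer et al. [2014] and Javanmard and Montanari [2014] correct an initial estimate $\hat x$ by a weighted sum of residuals:

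$$\hat x_d=\hat x+W^\top(z-B\hat x),\qquad \hat x_d-x^*=W^\top\eta+(I-W^\top B)(\hat x-x^*). \tag{1}$$

When the last term is negligible, the first term gives Gaussian intervals. Banerjee et al. [2026] obtain closed-form weights proportional to the columns of $B$. Cai and Guo [2017] determine optimal interval lengths, up to constants, for Gaussian designs.

**The non-zero mean problem:** Pooling matrices and mirror patterns are non-negative. Zantye, Rajwade and Srivastava [2026] remove their mean by subtracting randomly paired rows, and shorten the intervals by averaging over many pairings. This raises the question of how short the intervals from a non-negative matrix can be, and which matrix gives them.

The answer depends on how the noise responds to the matrix. We study the model

$$\sigma=\nu\,\theta(B),\qquad \theta(B):=\frac1{np}\sum_{i,j}|b_{ij}|, \tag{2}$$

with $B\ne0$ and a known constant $\nu>0$. There are three reasons to consider it.

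1. If each pool is a mixture of specimens and the assay has noise level $\sigma_0$, then every row sums to one. Hence (2) holds with $\nu=p\sigma_0$.
2. If a sparse object lies on a bright uniform background, gain fluctuations produce noise that is, to first order, proportional to the mean of the pattern. Rescaling the rows gives (2).
3. Zantye et al. [2026] set $\sigma=f_\sigma\|Bx^*\|_1/n$ in their simulations. For a non-negative signal and a non-negative matrix with equal column sums, this is (2) with $\nu=f_\sigma\|x^*\|_1$.

Centering removes the mean from the matrix but leaves this noise in place. A sparser matrix reduces the noise, but makes it harder to separate the coordinates.

**Earlier work on optimal designs:** Candès and Davenport [2013] optimize over all matrices under a constraint on the Frobenius norm, where dense random matrices have the optimal order. Model (2) amounts to a constraint on the sum of the elements instead. Its analogue for a scalar channel is the optical intensity channel. At low power, the capacity of that channel is attained in order by rare strong pulses [Lapidoth et al., 2009], and we borrow this idea.

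In Boolean group testing, Gandikota et al. [2019] determine how many tests are needed when each specimen enters only a few pools. Random pooling followed by a median comes from the sketches of Charikar et al. [2004] and Cormode and Muthukrishnan [2005]. Chen et al. [2026] show that coordinate-wise recovery becomes harder when the signal and the noise may both depend on the matrix. To our knowledge, the optimal interval length under (2) has not been determined.

In this paper, we determine it, including the leading constant, for randomized matrices and intervals that miss $o(s)$ coordinates (Theorem 1). The approximation is accurate to any prescribed factor once $n$ is a sufficiently large multiple of $s\log(ep/s)$. We then turn to fixed matrices, for which the only randomness is the noise. For $p=n^{1+o(1)}$ and $s\le n^{1/2-\gamma}$, several successive debiasing steps give a Gaussian limit with standard error $\nu n^{-1+o(1)}$ (Theorem 2). For $p\ge2n$ and growing $s$, the factor $n^{o(1)}$ cannot be replaced by a constant (Theorem 3).

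## 2 OPTIMAL INTERVALS USING RANDOM POOLING

A *scheme* consists of a random matrix $B$, whose law does not depend on $x^*$, and intervals $I_1,\dots,I_p$ computed from $(B,z)$. Additional randomization is allowed. The scheme has *length* $\ell$ if no interval is ever longer than $\ell$. Let

$$N:=\#\{j: x_j^*\notin I_j\}.$$

Reporting $I_j=\{0\}$ for all $j$ already gives $N\le s$, so we ask for $EN=o(s)$. Throughout,

$$H:=\log\frac{ep}{s},\qquad L:=\log\frac{n}{sH},\qquad \varphi(t):=\lfloor t\rfloor+\{t\}^2,$$

where $\{t\}$ is the fractional part of $t$. Note that $L\le H$.

Model (2) is unaffected by rescaling $B$. We may therefore take the average of $\|b_{\cdot j}\|_1$ to be one and measure $x^*$ and $z$ in units of $\nu/n$. In these *normalized units*, $\sigma=1$.

### 2.1 PROPOSED APPROACH: A FEW POOLS WITH UNEQUAL WEIGHTS

We work in normalized units. Fix $\zeta\in(0,1/2]$. Call $u_1,\dots,u_d\in[1/L,1]$ an *admissible profile* if at least half of the $u_l$ are at least $1/2$ and

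$$d\le \frac{3H}{L},\qquad \sum_l u_l^2\ge(1+\zeta)\frac HL. \tag{3}$$

Put $w_l:=u_l/\sum_{l'}u_{l'}$, $T_u:=\sqrt{2L}\sum_lu_l$ and $\epsilon:=\zeta/18$.

The matrix has $d$ independent layers. In layer $l$, permute $[p]$ uniformly at random and cut it into consecutive pools of size

$$m_l:=\lceil(1+\zeta)p/(nw_l)\rceil,$$

the last pool being possibly smaller. Each pool gives one row, equal to $w_l$ on the pool and zero elsewhere. Unused rows are zero. Every column sums to one.

Let $y_{jl}$ be the measurement of the pool that contains $j$ in layer $l$. Define

$$\Lambda_j:=\sum_{l=1}^d\min(y_{jl}^2/2,\,L),\qquad \hat x_j:=\operatorname{median}\{y_{jl}/w_l: u_l\ge1/2\},$$

and

$$I_j:=\begin{cases}[\hat x_j-2\epsilon T_u,\ \hat x_j+2\epsilon T_u]&\text{if }\Lambda_j\ge(1+\zeta/2)H,\\ [-2\epsilon T_u,\ T_u]&\text{if }\Lambda_j<(1+\zeta/2)H\text{ and }\hat x_j\ge0,\\ [-T_u,\ 2\epsilon T_u]&\text{otherwise.}\end{cases} \tag{4}$$

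The cap at $L$ reflects the fact that a pool contains some other non-zero element with probability roughly $e^{-L}$. A single large reading therefore gives only limited evidence about $j$. The following result is proved in Appendix S.5.2.

**Lemma 1** *There are $c>0$ and $L_0$, depending only on $\zeta$, such that the following holds for $L\ge L_0$ and every admissible profile. The scheme uses at most $n$ rows and has length $(1+\zeta/9)T_u$. For every $s$-sparse $x^*$,*

$$P(x_j^*\notin I_j)\le\begin{cases}e^{-cH}&\text{if }x_j^*\ne0,\\ (s/p)\,e^{-cH}&\text{if }x_j^*=0.\end{cases}$$

### 2.2 OPTIMALITY AMONG ALL MATRICES

The same capped sum limits every scheme. The next lemma, also in normalized units, is proved in Appendix S.5.3.

**Lemma 2** *For each $\zeta\in(0,1/2]$ there are $c>0$ and $L_0$ such that the following holds for $L\ge L_0$. Suppose that a scheme has length less than $\mu$, and that every realization of $B$ has at least $\zeta p$ columns satisfying*

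$$\mu\|b_{\cdot j}\|_1\le\frac{2H}{\sqrt L},\qquad \sum_i\min(\mu^2b_{ij}^2/2,\,L)\le(1-\zeta)H. \tag{5}$$

*Then $E\min(N,s)\ge cs$ for some $s$-sparse $x^*\in\{0,\mu\}^p$.*

Optimizing the two lemmas gives the main result, which is stated in the original units and proved in Appendix S.5.4.

**Theorem 1** *Assume (2) and $n\le p$, and let*

$$\ell^*:=\frac\nu n\sqrt{2L}\,\Big(\lfloor H/L\rfloor+\sqrt{\{H/L\}}\Big). \tag{6}$$

*For each $\gamma\in(0,1)$ there are $c>0$ and $L_0$, depending only on $\gamma$, such that (a) and (b) hold whenever $L\ge L_0$.*

*(a) There is a scheme with a non-negative matrix and length at most $(1+\gamma)\ell^*$ such that $EN\le2se^{-cH}$ for every $s$-sparse signal.*

*(b) Every scheme of length at most $(1-\gamma)\ell^*$, even one with a signed matrix, has $E\min(N,s)\ge cs$ for some non-negative $s$-sparse signal.*

*(c) Suppose that $L\to\infty$ and $H/L\to\lambda$, where $\lambda$ is finite and not an integer. If the matrices are required to be binary, then (a) and (b) eventually hold with $\ell^*$ replaced by $(\nu/n)\sqrt{2H\lceil\lambda\rceil}$, and with $c$ depending also on $\lambda$.*

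**Remarks on Theorem 1:**

1. Formula (6) has a simple interpretation. Locating one non-zero element requires about $H$ nats. A reading of size $a$ costs $a$ and supplies at most about $\min(a^2/2,L)$ nats. The cheapest choice is $\lfloor H/L\rfloor$ readings of size $\sqrt{2L}$ and one weaker reading for the remainder.
2. For example, let $s$ be bounded and $p=n^{1.1}$. Each specimen should enter two pools, in proportions close to $1:\sqrt{0.1}$. The optimal length is about $1.32\,(\nu/n)\sqrt{2\log n}$. For binary matrices the constant is about $1.48$.
3. If $L\to\infty$ and $\log s=o(\log p)$, part (a) gives $P(N=0)\to1$, while part (b) gives $P(N=0)\le1-c$. Thus $\ell^*$ is then also the exact first-order length of simultaneous intervals whose coverage tends to one.
4. In the dilution model with row sums at most one, part (b) applies with $\nu=p\sigma_0$, since a scheme may add noise to its own data. The matrix of Sec. 2.1 has row sums at most $1+\zeta+n/p$ times their average. Hence (6) is also exact in that model when $L\to\infty$ and $p/n\to\infty$.

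### 2.3 A BASELINE: DENSE BINARY MATRICES

Suppose that all coordinates except $x_j^*$ are known. The sufficient statistic for $x_j^*$ is then Gaussian with standard deviation $\sigma/\|b_{\cdot j}\|_2$. If the elements of $B$ lie in $[0,1]$, this is at least $\nu\theta(B)/\sqrt n$. No differencing or averaging can therefore improve the order $\nu n^{-1/2}$ for a Bernoulli matrix of fixed density. For $p$ polynomial in $n$, this exceeds (6) by a factor $\sqrt n$, up to logarithms.

## 3 DEBIASING WITH A FIXED MATRIX

The probabilities in Sec. 2 include the random choice of the pools. We now fix the matrix and require a guarantee for every coordinate of every sparse signal.

The usual analysis of (1) needs fairly dense columns. A binary matrix with $d$ ones per column and $p>n$ has two overlapping columns. With $W=B/d$, some element of $I-W^\top B$ therefore has size at least $1/d$. If the initial $\ell_1$ error is of order $s\sigma/\sqrt d$, the usual bias bound is negligible only when $d\gg s$. The standard error is then much larger than $\nu\sqrt s/n$. The construction below avoids this requirement by making several bias reductions multiply.

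### 3.1 PROPOSED APPROACH: DEBIASING ALONG THE AXES OF AN ARRAY

**The initial estimate:** We use two facts about expanders [Berinde et al., 2008; Foucart and Rauhut, 2013, Chapter 13]. There is an absolute constant $C_0\ge1$ such that:

- For $s\le p/2$ there is a binary matrix with $p$ columns, at most $C_0s\log p$ rows and $d_0\le C_0\log p$ ones per column, in which every set $U$ of at most $2s$ columns meets at least $\frac78d_0|U|$ rows.
- Let $B_0$ be any binary matrix with $d_0$ ones per column and this expansion property. If $x^*$ is $s$-sparse and $\|y-B_0x^*\|_1\le\delta$, then every minimizer $\hat x$ of $\|x\|_1$ subject to $\|y-B_0x\|_1\le\delta$ satisfies $\|\hat x-x^*\|_1\le C_0\delta/d_0$.

Assume $n\ge4C_0s\log p$. Take a matrix from the first fact, and split its rows so that each has at most $\lceil4pd_0/n\rceil$ ones. This preserves expansion and leaves at most $n/2$ rows. Call the result $B_0$.

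The first block of our design is $\omega B_0$, for a weight $\omega\ge1$. Divide its measurements by $\omega$, and set to zero those of size at most $\lambda_0:=2\sigma\sqrt{\log p}/\omega$. With this vector as $y$ and $\delta=2\lambda_0sd_0$, let $\hat x^{(0)}$ solve the program above. Set $\hat x^{(0)}=0$ if the program is infeasible.

**The debiasing blocks:** Choose an integer $k\ge1$ and a prime $q$. Put

$$R:=\lceil4kp/n\rceil,\qquad p_0:=Rq^2,\qquad \kappa:=1+\lceil\log R/\log q\rceil,$$

and assume $p_0^k\le p$. Take $Rq$ distinct polynomials over $\mathbb F_q$ with degree at most $\kappa$ and zero constant term. Adding every constant to each gives $p_0$ polynomials. Let $D$ be the $q^2\times p_0$ binary matrix whose columns indicate their graphs, as in Kautz and Singleton [1964] and DeVore [2007]. Put $F:=I-D^\top D/q$.

Pad the signal with fewer than $p$ zeros and arrange it in arrays of shape $[p_0]^k$. For $t\in[k]$, let $D_t$ apply $D$ to every line parallel to the $t$-th axis. Each $D_t$ has at most $2p/R\le n/(2k)$ rows.

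The design $B$ stacks $\omega B_0,D_1,\dots,D_k$, with the padding columns deleted and unused rows set to zero. Hence

$$\sigma=\nu(\omega d_0+kq)/n. \tag{7}$$

Let $z^{(t)}$ be the measurements from $D_t$. Working in the padded space, compute

$$\hat x^{(t)}=\hat x^{(t-1)}+\frac1qD_t^\top\big(z^{(t)}-D_t\hat x^{(t-1)}\big),\quad t\in[k],\qquad \hat x_d:=\hat x^{(k)}. \tag{8}$$

Tensor products are used in a related way by Indyk and Szarek [2010] to construct almost Euclidean subspaces of $\ell_1$. The following decomposition is proved in Appendix S.5.5.

**Lemma 3** *Let $n\ge4C_0s\log p$ and $p_0^k\le p$. For every $s$-sparse signal, $\hat x_d-x^*=h+\Delta$, with the following properties.*

*(a) If $j$ has position $(j_1,\dots,j_k)$ in its array, then $h_j\sim\mathcal N(0,\tau_j^2)$, where*

$$\tau_j^2=\frac{\sigma^2}q\sum_{t=1}^k\prod_{t'>t}\|F_{j_{t'}\cdot}\|_2^2,\qquad \frac{\sigma^2}{q}\le\tau_j^2\le\frac{2(\kappa R)^{k-1}\sigma^2}{q}. \tag{9}$$

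*(b) With probability at least $1-1/p$,*

$$\|\Delta\|_\infty\le4C_0\Big(\frac\kappa q\Big)^k\,\frac{s\sigma\sqrt{\log p}}{\omega}. \tag{10}$$

Each additional step multiplies the bias bound by $\kappa/q$, while it adds only $q$ ones to each column. Suitable choices of $k$ and $q$ give the next theorem, proved in Appendix S.5.6.

**Theorem 2** *Assume (2), let $n\to\infty$ with $n\le p$, and fix $\gamma\in(0,1/2)$. In each case below, $k,q,\omega$ can be chosen so that*

$$\sup_{\|x^*\|_0\le s}\ \max_{j\in[p]}\ \sup_{t\in\mathbb R}\left|P\left(\frac{\hat x_{d,j}-x_j^*}{\tau_j}\le t\right)-\Phi(t)\right|\longrightarrow0. \tag{11}$$

*Here $\Phi$ is the standard normal distribution function, and the probability is over the noise alone.*

*(a) If $p=n^{1+o(1)}$ and $s\le n^{1/2-\gamma}$, then $B$ is binary, has $n^{o(1)}$ ones per column, and $\max_j\tau_j\le\nu n^{-1+o(1)}$.*

*(b) If $p\le n^A$ for a fixed $A$ and $s\le n^{3/4-\gamma}$, then $B$ is non-negative and $\max_j\tau_j=O(\nu s^{1/3}\log^2n/n)$.*

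**Remarks on Theorem 2:**

1. The intervals $\hat x_{d,j}\pm\Phi^{-1}(1-\alpha/2)\tau_j$ have asymptotic level $1-\alpha$, even if the signal is chosen with knowledge of $B$. In both cases they are shorter than the baseline of Sec. 2.3 by a power of $n$.
2. No row sum of $B$ exceeds five times the average. The same rates therefore hold in the dilution model.
3. Lemma 3 holds for any known $\sigma$. Thus, independently of (2), part (a) gives standard errors within a factor $n^{o(1)}$ of the oracle value $\sigma/\|b_{\cdot j}\|_2$, with only $n^{o(1)}$ pools per specimen.

### 3.2 A LOWER BOUND FOR EVERY FIXED MATRIX

The following result is proved in Appendix S.5.7.

**Theorem 3** *There are absolute constants $c>0$ and $s_0$ with the following property. Assume (2), $p\ge2n$ and $s\ge s_0$.*

*For every fixed real matrix $B$ there is a coordinate $j$ for which the following holds. Any interval that covers $x_j^*$ with probability at least $0.9$ for all non-negative $s$-sparse signals has expected length at least $c(\nu/n)\log s$ at one of these signals.*

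**Remarks on Theorem 3:**

1. In this range, the exponent $-1$ in Theorem 2(a) is optimal.
2. The logarithm is a cost of fixing the matrix. Place each specimen in just one random pool of size at most $\lceil p/n\rceil$. Its reading is $x_j^*+\mathcal N(0,\nu^2/n^2)$, except with probability at most $2s/n$. For $s=o(n)$, this gives ordinary 90% intervals of length $O(\nu/n)$.
3. The proof finds a sparse vector that $B$ nearly annihilates. Guruswami et al. [2022] construct such vectors for random sparse biregular matrices, using their tree-like structure. We use a Chebyshev polynomial, which requires no structure.

## 4 CONCLUSION

When the noise scales with the mean of the design, the optimal intervals shrink like $1/n$ up to logarithms, and they come from matrices with very few non-zero elements per column. For randomized matrices with $s\log(ep/s)\ll n\le p$, formula (6) gives the exact first-order length needed to miss only $o(s)$ coordinates. For $p=n^{1+o(1)}$ and $s\le n^{1/2-\gamma}$, one fixed binary matrix attains the same exponent with ordinary Gaussian intervals.

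Two questions remain open. We obtain the exact constant for simultaneous coverage only when $\log s=o(\log p)$. For fixed matrices, the upper and lower bounds differ by a subpolynomial factor in Theorem 2(a), and by about $s^{1/3}$ in Theorem 2(b).

# Appendix

## S.5 PROOFS OF THEORETICAL RESULTS

All proofs use normalized units, except those of Lemma 3 and Theorem 2. We repeatedly use the bound $P(|Z|>t)\le e^{-t^2/2}$ for a standard normal $Z$.

### S.5.1 BASIC LEMMA ON THE FUNCTION $\varphi$

**Lemma SL.1** *The function $\varphi$ is continuous and increasing on $[0,\infty)$, with $t-1/4\le\varphi(t)\le t$. Moreover:*

*(a) $\sum_i\min(v_i^2,1)\le\varphi(\sum_i|v_i|)$ for all real $v_i$.*

*(b) For $t\ge1$ and $0<\alpha\le1/2$,*

$$\varphi((1+\alpha)t)\ge(1+\alpha^2)\varphi(t),\qquad \varphi((1-\alpha)t)\le(1-\alpha^2)\varphi(t).$$

**Proof of Lemma SL.1:** The first assertions follow from the definition. We claim that $\varphi(a)+\varphi(b)\le\varphi(a+b)$. It suffices to consider $a,b\in[0,1)$. If $a+b<1$, the claim is $a^2+b^2\le(a+b)^2$. Otherwise,

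$$1+(a+b-1)^2-a^2-b^2=2(1-a)(1-b)\ge0.$$

Part (a) follows because $\min(v^2,1)\le\varphi(|v|)$.

If $\alpha t<1$, then $\varphi(\alpha t)=\alpha^2t^2\ge\alpha^2t$. Otherwise, $\varphi(\alpha t)\ge3\alpha t/4\ge\alpha^2t$. Thus $\varphi(\alpha t)\ge\alpha^2\varphi(t)$, and the claim gives both inequalities in (b). ■

### S.5.2 PROOF OF LEMMA 1

The length is immediate from (4). The number of rows is

$$\sum_l\lceil p/m_l\rceil\le\frac n{1+\zeta}+d.$$

Since $d\le3H/L\le3ne^{-L}/L$, this is at most $n$ for large $L$.

Fix $j$. Say that layer $l$ has a *collision* if the pool of $j$ contains another index from the support of $x^*$. Since $1/w_l\le dL\le3H$, a collision has probability at most

$$\frac{s(m_l-1)}{p-1}\le\frac{3s}{nw_l}\le9e^{-L}. \tag{S.1}$$

Without a collision, $y_{jl}$ is $w_lx_j^*$ plus standard normal noise. Different layers are independent.

**Zero coordinates:** Splitting the Gaussian integral at $|Z|=\sqrt{2L}$ gives $E\exp(\min(Z^2/2,L))\le2\sqrt L+1$. If $x_j^*=0$, then (S.1) gives

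$$E\exp\big(\min(y_{jl}^2/2,L)\big)\le10+2\sqrt L\le12\sqrt L.$$

The interval can exclude zero only if $\Lambda_j\ge(1+\zeta/2)H$. By Markov's inequality, this has probability at most

$$(12\sqrt L)^{3H/L}e^{-(1+\zeta/2)H}\le e^{-(1+\zeta/4)H}\le(s/p)e^{-\zeta H/4}$$

for large $L$.

**Non-zero coordinates:** Call a layer *bad* if it has a collision, or if the noise in $y_{jl}$ exceeds $\epsilon\sqrt{2L}$ in absolute value. Each layer is bad with probability at most $10e^{-\epsilon^2L}$. By (3), $dL\ge H$. Hence, for large $L$,

$$P(\text{more than }\epsilon d\text{ layers are bad})\le2^d\big(10e^{-\epsilon^2L}\big)^{\epsilon d}\le e^{-\epsilon^3H/2}.$$

Suppose that at most $\epsilon d$ layers are bad. The median uses at least $d/2$ layers, so a strict majority of them are good. Each good layer with $u_l\ge1/2$ satisfies

$$|y_{jl}/w_l-x_j^*|\le\epsilon T_u/u_l\le2\epsilon T_u.$$

Therefore $|\hat x_j-x_j^*|\le2\epsilon T_u$, which proves coverage in the first case of (4).

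If $|x_j^*|\ge T_u$, every good layer has $|y_{jl}|\ge\sqrt{2L}(u_l-\epsilon)$. It therefore contributes at least $L(u_l^2-2\epsilon)$ to $\Lambda_j$. By (3),

$$\Lambda_j\ge L\sum_lu_l^2-3\epsilon dL\ge(1+\zeta-9\epsilon)H=(1+\zeta/2)H.$$

In the other two cases of (4), we thus have $|x_j^*|<T_u$. Together with $|\hat x_j-x_j^*|\le2\epsilon T_u$, this proves coverage. The lemma holds with $c=\epsilon^3/2$. ■

### S.5.3 PROOF OF LEMMA 2

Put $\beta:=\zeta^2/12$. Suppose that $E\min(N,s)\le\beta^2s$ for every $s$-sparse signal in $\{0,\mu\}^p$. We derive a contradiction for large $L$.

**Reduction to support estimation:** Let $\xi_1,\dots,\xi_p$ be independent Bernoulli variables with mean $\rho:=\beta s/p$, and take $x^*=\mu\xi$. Define $\hat\xi_j:=\mathbf 1\{0\notin I_j\}$. Since the intervals are shorter than $\mu$, this estimate makes at most $N$ errors. Let $\tilde\xi=\hat\xi$ if $\|\hat\xi\|_0\le2s$, and let $\tilde\xi=0$ otherwise.

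If $\|\xi\|_0\le s$, this replacement cannot increase the number of errors, and it leaves at most $3s$ of them. There are therefore at most $3\min(N,s)$ errors.

If $\|\xi\|_0>s$, there are at most $3\|\xi\|_0$ errors. By Markov's inequality,

$$E\big[\|\xi\|_0\mathbf 1\{\|\xi\|_0>s\}\big]=p\rho\,P\big(\mathrm{Bin}(p-1,\rho)\ge s\big)\le\beta^2s.$$

The expected number of errors is thus at most $6\beta^2s$. Fix a realization of $B$ and of any additional randomization for which this bound holds.

Let $J$ be the set of columns satisfying (5), and put $M:=\rho|J|\ge\beta\zeta s$. The average error probability over $j\in J$ is at most $6\beta^2s/(\zeta p)=\zeta\rho/2$.

**The information required:** Let $\mathcal I$ be the conditional mutual information between $\xi_J$ and $z$ given $\xi_{J^c}$. Let $h_2$ be the binary entropy in nats. Independence, Fano's inequality for each $\xi_j$, and concavity give

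$$\mathcal I\ge|J|\big(h_2(\rho)-h_2(\zeta\rho/2)\big).$$

For $a\in(0,1)$ we have $a\log(1/a)\le h_2(a)\le a\log(e/a)\le1$. Since $\log(1/\rho)\ge H$, it follows that

$$\mathcal I\ge M\big((1-\zeta/2)H-1\big). \tag{S.2}$$

**The information available:** Put $a_{ij}:=\mu b_{ij}$. Call an element *strong* if $|a_{ij}|>\sqrt{2L}$, and *weak* otherwise. After the contribution of $J^c$ is subtracted, measurement $i$ equals $U_i+V_i+\eta_i$. Here $U_i$ and $V_i$ are the sums of $a_{ij}\xi_j$, $j\in J$, over the strong and weak elements of row $i$ respectively. They are independent.

Let $K_i$ count the strong elements of row $i$ with $j\in J$ and $\xi_j=1$. Let $\bar U_i$ be a nearest integer to $U_i$. Then

$$\mathbf 1\{\bar U_i\ne0\}\le K_i,\qquad |\bar U_i|\le2|U_i|,\qquad (U_i-\bar U_i)^2\le K_i/4. \tag{S.3}$$

Put $r:=e^{-L}/L$. Define a probability distribution on the integers by $\psi_0=1-r$ and $\psi_m=r2^{-|m|-1}$ for $m\ne0$. Let

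$$Q_i:=\sum_m\psi_m\,\mathcal N(m+EV_i,1).$$

Mutual information is at most the expected Kullback–Leibler divergence from any fixed output law. Use the product of the $Q_i$, and bound each mixture from below by its component $m=\bar U_i$. This gives

$$\mathcal I\le\sum_iE\Big[\log(1/\psi_{\bar U_i})+\tfrac12(U_i-\bar U_i+V_i-EV_i)^2\Big].$$

The cross term has mean zero by independence. Also, $\log(1/\psi_0)\le2r$ and $\log2+1/8<1$. By (S.3),

$$\mathcal I\le2nr+\sum_i\Big[\big(\log(1/r)+1\big)EK_i+2E|U_i|+\tfrac12\operatorname{Var}V_i\Big].$$

Each strong element contributes $\rho$ to $EK_i$ and at most $\rho|a_{ij}|$ to $E|U_i|$. Each weak element contributes at most $\rho a_{ij}^2$ to $\operatorname{Var}V_i$. Since $nr=sH/L$ and $\log(1/r)=L+\log L$,

$$\mathcal I\le\frac{2sH}L+\rho\sum_{j\in J}\Big[\Big(1+\frac{1+\log L}L\Big)\sum_i\min(a_{ij}^2/2,L)+2\sum_i|a_{ij}|\Big].$$

Now (5) and $M\ge\beta\zeta s$ give

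$$\frac{\mathcal I}{MH}\le\frac2{\beta\zeta L}+\Big(1+\frac{1+\log L}L\Big)(1-\zeta)+\frac4{\sqrt L}.$$

The right side tends to $1-\zeta$ as $L\to\infty$. Since $H\ge L$, this contradicts (S.2) once $L$ exceeds a constant depending only on $\zeta$. The lemma holds with $c=\beta^2$. ■

### S.5.4 PROOF OF THEOREM 1

Put $t:=\lfloor H/L\rfloor+\sqrt{\{H/L\}}$ and $T:=\sqrt{2L}\,t$, which is $\ell^*$ in normalized units. Then $\varphi(t)=H/L$ and $1\le t\le H/L+1/4$. In particular, $T\le2H/\sqrt L$.

**Part (a):** Let $\alpha=\gamma/4$, $\zeta=\alpha^2$, $t'=(1+\alpha)t$ and $d=\lfloor t'\rfloor+1$. Take

$$u_1=\dots=u_{d-1}=1,\qquad u_d=\max(\{t'\},1/L).$$

Then $2\le d\le3H/L$. By Lemma SL.1(b),

$$\sum_lu_l^2\ge\varphi(t')\ge(1+\zeta)H/L,$$

so the profile is admissible. Moreover, $T_u\le(1+\alpha+1/L)T$. For large $L$, the length in Lemma 1 is therefore at most $(1+\gamma)T$. Summing its error probabilities over $j$ gives $EN\le2se^{-cH}$.

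**Part (b):** Let $\alpha=\gamma/3$ and $\mu=(1-2\alpha)T$, which exceeds the length of the scheme. The average of $\|b_{\cdot j}\|_1$ is one. By Markov's inequality, at least $\alpha p/(1+\alpha)\ge\alpha^2p$ columns have $\|b_{\cdot j}\|_1\le1+\alpha$.

For these columns, $\mu\|b_{\cdot j}\|_1\le(1-\alpha)T$. Lemma SL.1 gives

$$\sum_i\min(\mu^2b_{ij}^2/2,L)\le L\,\varphi((1-\alpha)t)\le(1-\alpha^2)H.$$

Lemma 2 applies with $\zeta=\alpha^2$.

**Part (c):** Let $d=\lceil\lambda\rceil$ and $T_b=\sqrt{2Hd}$. Since $\lambda>1$, we have $d-1<\lambda<d<2\lambda$. Hence $T_b\le2H/\sqrt L$ eventually.

For the upper bound, choose $0<\alpha\le\gamma/4$ with $(1+\alpha)^2\lambda<d$. The constant profile $u_l=(1+\alpha)\sqrt{H/(dL)}$ is eventually admissible with $\zeta=\alpha$. Its matrix is a multiple of a binary matrix, and $T_u=(1+\alpha)T_b$. Lemma 1 gives the claim.

For the lower bound, let $\alpha=\gamma/3$ and $\mu=(1-2\alpha)T_b$. As in (b), at least $\alpha^2p$ columns have $\mu\|b_{\cdot j}\|_1\le(1-\alpha)T_b$. Consider such a column, and let $d_j$ be the number of its non-zero elements, which are all equal.

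- If $d_j\le d-1$, the capped sum in (5) is at most $(d-1)L$.
- If $d_j\ge d$, it is at most $(\mu\|b_{\cdot j}\|_1)^2/(2d_j)\le(1-\alpha)^2H$.

Lemma 2 therefore eventually applies with $\zeta=\min\{\alpha^2,\ \tfrac12(1-(d-1)/\lambda)\}$. ■

### S.5.5 PROOF OF LEMMA 3

Every column of $D$ has $q$ ones and every row has $Rq$ ones. Two distinct columns share at most $\kappa$ ones. Hence $F$ has zero diagonal, its elements have size at most $\kappa/q$, and its rows have $\ell_1$ norm at most $Rq$. Each row therefore has squared $\ell_2$ norm at most $\kappa R$.

Let $F_t:=I-D_t^\top D_t/q$, which applies $F$ along axis $t$. Let $\eta^{(t)}$ be the noise in $z^{(t)}$. By (8),

$$\hat x^{(t)}-x^*=F_t(\hat x^{(t-1)}-x^*)+D_t^\top\eta^{(t)}/q.$$

Iterating gives the decomposition with

$$h=\frac1q\sum_{t=1}^kF_k\cdots F_{t+1}D_t^\top\eta^{(t)},\qquad \Delta=F_k\cdots F_1(\hat x^{(0)}-x^*).$$

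**Part (a):** Row $j$ of $F_k\cdots F_{t+1}D_t^\top$ is a Kronecker product. Its factors are unit coordinate vectors, row $j_t$ of $D^\top$, and the rows $F_{j_{t'}\cdot}$ for $t'>t$. Its squared norm is $q\prod_{t'>t}\|F_{j_{t'}\cdot}\|_2^2$.

The noise blocks are independent, which proves the formula for $\tau_j^2$. The term $t=k$ gives the lower bound. Summing a geometric series with ratio $\kappa R\ge2$ gives the upper bound.

**Part (b):** On each array, $F_k\cdots F_1=F^{\otimes k}$. Thus

$$\|\Delta\|_\infty\le(\kappa/q)^k\|\hat x^{(0)}-x^*\|_1.$$

With probability at least $1-n/p^2\ge1-1/p$, all noise elements in the first block have size at most $2\sigma\sqrt{\log p}$. On this event, the thresholded vector $y$ vanishes wherever $B_0x^*$ does. On each of the at most $sd_0$ remaining rows, the two differ by at most $2\lambda_0$.

Hence $\|y-B_0x^*\|_1\le\delta$. The second expander fact gives $\|\hat x^{(0)}-x^*\|_1\le2C_0\lambda_0s$, which proves (10). ■

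### S.5.6 PROOF OF THEOREM 2

In both cases, $n\ge4C_0s\log p$ eventually. By Lemma 3, statement (11) follows once $p_0^k\le p$ and

$$\Big(\frac\kappa q\Big)^k\,\frac{s\sqrt{q\log p}}\omega\longrightarrow0. \tag{S.4}$$

**Part (a):** Take $\omega=1$. Since $p/n=n^{o(1)}$, we can let $k\to\infty$ so slowly that $k\log R=o(\log n)$. By Bertrand's postulate, choose a prime $q$ with

$$n^{(1-\gamma)/(2k)}\le q\le2n^{(1-\gamma)/(2k)}.$$

Then $q=n^{o(1)}$ and $\log R=o(\log q)$, so $\kappa=2$ eventually. Also, $p_0^k\le(4R)^kn^{1-\gamma}\le p$ eventually. The expression in (S.4) is at most

$$n^{-(1-\gamma)/2+1/2-\gamma+o(1)}=n^{-\gamma/2+o(1)}.$$

Every column has $d_0+kq=n^{o(1)}$ ones, and $(2R)^k=n^{o(1)}$. Equations (7) and (9) give $\max_j\tau_j\le\nu n^{-1+o(1)}$.

**Part (b):** Take $k=1$ and $\omega=q$, where $q$ is a prime between $s^{2/3}\log^2n$ and twice this number. Eventually $q^2\le n/5$. Since $R\le5p/n$, this gives $p_0\le p$.

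We have $\kappa=O(\log n)$. The expression in (S.4) therefore equals

$$\kappa s\sqrt{\log p}/q^{3/2}=O(\log^{-3/2}n).$$

Finally, $\tau_j=\sigma/\sqrt q=\nu\sqrt q\,(d_0+1)/n=O(\nu s^{1/3}\log^2n/n)$. ■

### S.5.7 PROOF OF THEOREM 3

Let $A$ consist of the columns of $B$ with $\ell_1$ norm at most $4$. By Markov's inequality, there are $m\ge3p/4\ge3n/2$ of them. Delete the zero rows of $A$. Put $r_i:=\sum_j|a_{ij}|$ and

$$\tilde A:=\operatorname{diag}(r_i^{-1/2})A,\qquad G:=\tfrac14\tilde A^\top\tilde A.$$

For every $j$,

$$\sum_{j'}|G_{j'j}|\le\frac14\sum_i\frac{|a_{ij}|}{r_i}\sum_{j'}|a_{ij'}|\le1.$$

Thus $G$ has operator norm at most one on $\ell_1$. It is positive semidefinite, has rank at most $n$, and has its spectrum in $[0,1]$.

**An approximate null vector:** Let $k=\lfloor(\log s)/10\rfloor\ge1$. Define a polynomial $\Pi$ of degree $k$ by

$$\Pi(\sin^2\vartheta)=\frac{\sin((2k+1)\vartheta)}{(2k+1)\sin\vartheta}.$$

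Then $\Pi(0)=1$. For $t\in[0,1]$ we have $|\Pi(t)|\le1$ and $t\,\Pi(t)^2\le(2k+1)^{-2}$. By the Chebyshev recurrence, the absolute values of the coefficients of $\Pi$ sum to at most $(1+\sqrt2)^{2k+1}/(2k+1)\le6^k$.

Let $V:=\Pi(G)^2$, with columns $v_j$. Then $\|v_j\|_1\le36^k$ and $0\le V_{jj}\le1$. Moreover, $\operatorname{tr}V\ge m-n\ge m/3$. Hence at least $m/5$ indices satisfy $V_{jj}\ge1/6$.

In spectral norm, $\|\tilde AV^2\tilde A^\top\|=4\|VGV\|\le k^{-2}$. Therefore

$$\sum_j\|Av_j\|_2^2=\sum_ir_i\,(\tilde AV^2\tilde A^\top)_{ii}\le k^{-2}\sum_ir_i\le\frac{4m}{k^2}.$$

Consequently, some $j$ satisfies both $V_{jj}\ge1/6$ and $\|Av_j\|_2^2\le20/k^2$. Fix this $j$.

**Making it sparse:** We use Maurey's sampling argument. Put $v':=v_j-V_{jj}e_j$. Let $X$ equal $\|v'\|_1\operatorname{sign}(v'_i)e_i$ with probability $|v'_i|/\|v'\|_1$, and let $X=0$ if $v'=0$.

Define $g$ as $V_{jj}e_j$ plus the average of $s-1$ independent copies of $X$. Then $g$ is $s$-sparse, $g_j\ge1/6$ and $Eg=v_j$. The columns of $A$ have $\ell_2$ norm at most $4$, and $36^{2k}\le s^{3/4}$. For $s\ge s_0$ it follows that

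$$E\|Ag\|_2^2\le\frac{20}{k^2}+\frac{16\cdot36^{2k}}{s-1}\le\frac{25}{k^2}.$$

Fix a realization with $\|Ag\|_2\le5/k$, and extend it by zeros to $\mathbb R^p$.

**Two signals:** Let $x$ and $x'$ be $k/5$ times the positive and negative parts of $g$. Both are non-negative and $s$-sparse. They satisfy $x_j-x_j'\ge k/30$ and $\|B(x-x')\|_2\le1$.

The total variation distance between their measurement laws is at most $2\Phi(1/2)-1<0.4$. Under $x$, the interval therefore contains both $x_j$ and $x_j'$ with probability at least $0.9+(0.9-0.4)-1=0.4$. Its expected length is at least $k/75$. Restoring the unit $\nu/n$ completes the proof. ■
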